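\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{S\arabic{lem}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathcal T}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Cc}{\mathcal C}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Var}{\operatorname{Var}}

\title{\bf Identifying gene networks in Perturb-seq under hidden confounding and expression-dependent survival}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal gene networks can be learned from Perturb-seq by treating guide RNAs as instruments. Only surviving cells are sequenced, however, and when survival depends on expression the guides are no longer valid instruments. We determine what such screens identify when survival is an unknown positive function of the true expression of the $p$ modelled genes. Every modelled gene is targeted, and guides shift log expression by fixed amounts. Except where noted, the additive disturbance is a correlated Gaussian vector plus an arbitrary bounded confounder. For log-linear networks and one guide per cell, we find the exact identified set under a non-resonance condition. Non-Gaussian confounding makes this set smaller. With hidden cell states in general position, three states identify an acyclic network among acyclic networks, two need not, and $p+1$ are necessary and sufficient when feedback is allowed. If relative cell yields are also recorded, a design identifies all log-linear networks if and only if its dose vectors lie on no quadric. Finally, yields and all single and double knockdowns, including doubled doses, identify every continuous nonlinear network with unique equilibria, together with the survival function up to scale. This allows feedback and needs no faithfulness or genericity, and no design with fewer conditions achieves it. Among log-linear networks, the same design identifies the network for every positive continuous disturbance density.
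\end{abstract}

\section{Introduction}

Pooled CRISPR screens with single-cell readout perturb thousands of genes in one experiment (Dixit et al., 2016; Replogle et al., 2022). They are attractive for learning gene regulation because guides are assigned at random. Hidden factors such as cell cycle phase may affect many genes at once, but they do not determine which guide a cell receives.

Park and Li (2026) turned this observation into an identification theorem. In a log-linear acyclic model observed through Poisson counts, one perturbation per gene identifies all direct effects despite unmeasured confounders. Zhang and Li (2026) prove a related result for latent linear models, and Chen, Pan and Shen (2026) allow nonlinear mechanisms when adequate proxies for the confounders are recorded. These arguments require the confounders to have the same distribution under every guide, given covariates, \emph{among the cells that are analysed}.

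Randomization guarantees this at transduction, but cells are sequenced days later. The principal data set of Park and Li targets essential genes, whose expression governs survival and growth. Under a harmful knockdown, the cells that remain are those whose hidden state protected them. Selection of this kind is a classical source of bias (Heckman, 1979), and instruments do not remove it (Hughes et al., 2019). Section~\ref{sec:mot} shows that it can create a false edge while leaving the unselected model a perfect fit.

Several methods combine interventions with selection (Dai et al., 2025; Luo et al., 2025; Hou, Park and Li, 2026). They use conditional independence, need no functional form, and return ancestral or equivalence-class information. They do not give the size of direct effects. In the application of Hou, Park and Li, causal interpretation is confined to source genes that are not ancestors of selection, and an essential gene is such an ancestor. Using a functional model instead, Zhang et al.\ (2016) identify causal direction under outcome-dependent selection for two unconfounded variables.

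In this paper we identify direct effects when every gene may be confounded and every gene may affect survival. We keep the fixed shifts and the count model of Park and Li, and let survival be any positive function of true expression. The disturbance is Gaussian plus an arbitrary bounded confounder. There are two main findings.

First, for log-linear networks and single guides we compute the identified set exactly, under a non-resonance condition (Theorem~\ref{thm:set}). With a purely Gaussian disturbance, typically every causal order fits the data. Non-Gaussian confounding restores the lost information: three hidden cell states in general position determine an acyclic network, however large or dense, among acyclic networks (Theorem~\ref{thm:states}).

Second, a change of design removes the need for genericity, acyclicity and linearity. Suppose that the screen contains all single and double knockdowns, including doubled doses, and records the relative yield of cells in each. It then identifies every continuous network with additive disturbances and unique equilibria, as well as the survival function up to scale (Theorem~\ref{thm:nonlinear}). The number of conditions is the smallest possible, even for log-linear networks (Theorem~\ref{thm:design}).

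Some ingredients are familiar. Selection cancels from odds ratios, as in case-control studies (Prentice and Pyke, 1979; Bareinboim and Pearl, 2012). Likelihood ratios between environments are a standard tool in nonlinear representation learning (Hyv\"arinen, Sasaki and Turner, 2019; Buchholz et al., 2023). Finite differences and Hadamard's theorem underlie classical characterizations of the normal law (Kagan, Linnik and Rao, 1973), and non-Gaussianity orients unconfounded linear networks (Shimizu et al., 2006). The main new step for single guides is to read the effect of a knockdown from the displacement of the complex zeros of the expression density.

\section{A statistical framework for Perturb-seq with selection}

\subsection{Motivation: survival can imitate regulation}\label{sec:mot}

Consider two genes that do not regulate each other. Their log expressions $(Z_1,Z_2)$ are Gaussian with means $(\tau_1D_1,\tau_2D_2)$, unit variances and correlation $\rho$, where $D_j$ indicates a guide against gene $j$. Let a cell survive with probability $\exp(-Z_1^2/2)$. Among survivors, $Z$ is again Gaussian. Its covariance does not depend on $D$, and its mean is
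\[
\left(\tfrac12\tau_1D_1,\ \ \tau_2D_2-\tfrac12\rho\tau_1D_1\right).
\]
This is exactly the law of a confounded model without selection in which gene 1 regulates gene 2 with coefficient $-\rho$. Perturbing gene 1 moves gene 2, and perturbing gene 2 does not move gene 1, so the usual check of direction supports the false edge.

We therefore ask three questions. (a) What does a single-guide screen identify when survival is unknown? (b) Which designs remove the ambiguity? (c) Can a finite design do so without linearity or acyclicity? Section~\ref{sec:single} addresses (a), and Section~\ref{sec:double} addresses (b) and (c).

\subsection{Expression model}

Let $p\ge2$, and let $Z_j=\log\mu_j$ be the true log expression of gene $j\in[p]$. Observed covariates and the sequencing depth $\ell$ are held fixed. Under a dose vector $D$,
\begin{equation}\label{sem}
Z_j=f_j(Z_{-j})+\tau_jD_j+\gamma_j^\top U+\epsilon_j,\qquad j\in[p].
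\end{equation}
The functions $f_j$ are continuous, the constants $\tau_j$ are nonzero, and $U$ is unobserved. There is an edge $k\to j$ if $f_j$ depends on $z_k$, and cycles are allowed. Put
\[
G_j(z)=\frac{z_j-f_j(z_{-j})}{\tau_j},\qquad \xi_j=\frac{\gamma_j^\top U+\epsilon_j}{\tau_j},
\]
so that \eqref{sem} reads $G(Z)=\xi+D$.

The model is \emph{log-linear} if $f_j(z_{-j})=\sum_{k\ne j}\theta_{jk}z_k$, with intercepts absorbed in $\xi$. Then $G(z)=Az$, where $A=\diag(\tau)^{-1}(I-\Theta)$. Each invertible $A$ with nonzero diagonal entries corresponds to exactly one pair $(\Theta,\tau)$. Two such matrices give the same $\Theta$ if and only if they differ by a diagonal left factor.

\subsection{Selection and measurement model}

A cell with expression $z$ enters the sample with weight $s(z)$. This is its probability of survival or, more generally, its relative growth. A \emph{design} is a finite set $\T\subset\R^p$ of dose vectors that contains the control $0$. Condition $t\in\T$ produces the measure
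\[
\nu_t(dz)=s(z)\,P\{G^{-1}(\xi+t)\in dz\}.
\]

\begin{assumption}[Equilibrium and selection]\label{a1}
The map $G:\R^p\to\R^p$ is bijective, and hence a homeomorphism. Before selection, $\xi$ has the same positive continuous density $q$ in every condition. The weight $s$ is positive, measurable and common to all conditions, and $\nu_t$ is finite for $t\in\T$.
\end{assumption}

A \emph{model} is a triple $(G,q,s)$ satisfying Assumption~\ref{a1}. All three parts are unknown. A sequenced cell in condition $t$ has $Z\sim\nu_t/\nu_t(\R^p)$, and we observe conditionally independent counts $Y_j\sim\mathrm{Poisson}(\ell e^{Z_j})$. Since
\[
\mathbb E\prod_j u_j^{Y_j}=\mathbb E\exp\Big\{-\ell\sum_j(1-u_j)\mu_j\Big\},\qquad u\in(0,1)^p,
\]
the law of the counts determines $\nu_t$ up to a constant. The mass $\nu_t(\R^p)$ is the \emph{yield} of condition $t$. Yields are known up to a common factor if the proportions of the conditions are recorded both at transduction and at sequencing, as in a dropout screen.

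Two models are \emph{equivalent} on $\T$ if $\nu'_t=c_t\nu_t$ for all $t\in\T$ and some constants $c_t>0$. They are \emph{strongly equivalent} if the $c_t$ are equal. Thus equivalence means equal count distributions, and strong equivalence adds equal relative yields. Primes always refer to the second model.

\begin{assumption}[Gaussian noise and bounded confounding]\label{a2}
We have $\xi=V+N$, where $V$ is bounded, $N\sim N(0,\Sigma)$ is independent of $V$, and $\Sigma$ is positive definite.
\end{assumption}

Both $\Sigma$ and the law of $V$ are unknown and otherwise arbitrary. Gaussian confounders enter through $\Sigma$, while $V$ can describe hidden cell types or a continuous state such as cell cycle phase. We write $H=\Sigma^{-1}$ and
\[
\Y=\operatorname{span}\{H(v-\tilde v):v,\tilde v\in\supp V\}.
\]
The dimension of $\Y$ is the rank of the non-Gaussian confounding.

\section{Identifiability from single-guide screens}\label{sec:single}

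Let $e_1,\dots,e_p$ be the unit vectors. The usual Perturb-seq design is $\T_1=\{0,e_1,\dots,e_p\}$. Under Assumption~\ref{a2}, $q$ extends to an entire function on $\C^p$, and we exclude one special configuration of its zeros.

\begin{assumption}[Non-resonance]\label{a3}
There are no nonempty $S\subset[p]$ and $c\in\C$ such that $q$ vanishes on the whole hyperplane $\{\zeta\in\C^p:\sum_{k\in S}\zeta_k=c\}$.
\end{assumption}

This holds if $V$ is constant. If $V$ takes finitely many values $v_a$, it holds whenever no difference $H(v_a-v_b)$, $a\ne b$, is a multiple of a vector of zeros and ones (Section~\ref{sec:pf2}).

\begin{thm}[The identified set]\label{thm:set}
Let a log-linear model with matrix $A$ satisfy Assumptions~\ref{a2} and~\ref{a3}. For an invertible matrix $A'$ with nonzero diagonal entries, the following are equivalent.
\begin{enumerate}
\item[(i)] Some log-linear model with matrix $A'$ satisfies Assumption~\ref{a2} and is equivalent to the given model on $\T_1$.
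\item[(ii)] Some such model is strongly equivalent to it on $\T_1$.
\item[(iii)] $A'=\Sigma'\Sigma^{-1}A$ for a symmetric positive definite $\Sigma'$ with $\Sigma'y=\Sigma y$ for all $y\in\Y$.
\end{enumerate}
If $\Y=\R^p$, every equivalent log-linear model has $A'=A$, whether or not it satisfies Assumption~\ref{a2}.
\end{thm}

An unknown survival function of $p$ variables therefore costs exactly $(p-r)(p-r+1)/2$ parameters of $A$, where $r=\dim\Y$. Acyclicity can make up this loss at a rank that does not grow with $p$.

\begin{thm}[Number of hidden cell states]\label{thm:states}
Consider log-linear models satisfying Assumption~\ref{a2}, and the design $\T_1$. Suppose that in the true model $V$ takes $m$ values $v_1,\dots,v_m$ with positive probabilities. Competing models may have any bounded $V'$.
\begin{enumerate}
\item[(a)] Fix $A$ and $\Sigma$, and let $m\ge3$. For Lebesgue almost every $(v_1,\dots,v_m)$ and every $s$, any equivalent acyclic model has $A'=A$. In particular, an acyclic network and all its coefficients are identified among acyclic networks.
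\item[(b)] Fix $A$ and $\Sigma$. For almost every $(v_1,\dots,v_m)$ and every $s$, $\Theta$ is identified among networks with feedback if and only if $m\ge p+1$.
\item[(c)] Fix $\tau$ and $\Sigma$, and let $m\le2$. For almost every choice of the $v_a$ there is $\delta>0$ such that, whenever $\|\Theta\|<\delta$, every ordering of the genes is a causal order of some strongly equivalent acyclic model. For $m=1$ this conclusion holds whenever all principal minors of $A^{-1}\Sigma$ are nonzero.
\end{enumerate}
\end{thm}

The proofs are in Sections~\ref{sec:zeros}--\ref{sec:pf2}. The idea is that the ratio $q(Az-e_k)/q(Az)$ does not involve $s$, and its complex zeros are translates of its poles. Zeros and poles might cancel along infinite chains, but Lemma~\ref{lem:zeros} shows that a bounded confounder permits only finite ones. An algebraic argument then recovers the translation.

\begin{rmk}[On the assumptions]
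Some restriction on selection is unavoidable. If the weight could depend freely on both $z$ and $t$, the choice $s'_t(z)=s(z)q(Az-t)/q'(A'z-t)$ would make any two log-linear networks equivalent. Two extensions are harmless. A bounded positive factor depending only on $V$ is absorbed in the law of $V$. A factor depending only on the guide matters only where yields are used.

Assumption~\ref{a3} fails if some $\xi_j$ is non-Gaussian and independent of the other coordinates. Theorem~\ref{thm:set} does not cover that case, but the results of Section~\ref{sec:double} do.
\end{rmk}

\section{Identifiability from double knockdowns and cell yields}\label{sec:double}

When $V$ is constant and the network is log-linear,
\[
\log\frac{d\nu_t}{d\nu_0}(z)=t^\top H(Az-V)-\tfrac12t^\top Ht .
\]
The slopes in $z$ give only the product $HA$. The missing factor $H$ is the curvature of the intercept as a function of the dose, and yields make the intercept observable. This suggests the design
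\[
\T_2=\T_1\cup\{e_k+e_l:1\le k\le l\le p\},
\]
which has $\binom{p+2}{2}$ conditions. We say that a design \emph{lies on a quadric} if a nonzero polynomial of degree at most two vanishes on it.

\begin{thm}[Designs that identify log-linear networks]\label{thm:design}\mbox{}
\begin{enumerate}
\item[(a)] If $\T$ lies on no quadric, two log-linear models that satisfy Assumption~\ref{a2} and are strongly equivalent on $\T$ have $A'=A$.
\item[(b)] If $\T$ lies on a quadric, there are two strongly equivalent log-linear models with Gaussian disturbances, one with edges and one without. For every design, there is such a pair of equivalent models.
\item[(c)] Two log-linear models that are strongly equivalent on $\T_2$ have $A'=A$, even without Assumption~\ref{a2}.
\end{enumerate}
\end{thm}

Every design with fewer than $\binom{p+2}2$ conditions lies on a quadric, so $\T_2$ has the smallest possible size. The full factorial design $\{0,1\}^p$ also fails, because $t_1^2=t_1$ on it. Part (b) shows further that yields cannot be dispensed with.

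The same design suffices for nonlinear networks. To allow a second guide whose strength is not exactly double, let $\T_\lambda$ be $\T_2$ with each $2e_k$ replaced by $\lambda_ke_k$, where $\lambda_k\notin\{0,1\}$.

\begin{thm}[Identifiability of nonlinear networks]\label{thm:nonlinear}
Let two models, not necessarily log-linear or acyclic, satisfy Assumption~\ref{a2}. Suppose that either
\begin{enumerate}
\item[(a)] they are strongly equivalent on $\T_2$; or
\item[(b)] they are strongly equivalent on $\T_\lambda$, and $V$ and $V'$ take finitely many values.
\end{enumerate}
Then there is $c\in\R^p$ such that $G'=G+c$ and $\xi'$ has the law of $\xi+c$. Moreover, $s'$ is a constant multiple of $s$, $\nu_0$-almost everywhere.
\end{thm}

Since $G_j(z+e_j)-G_j(z)=1/\tau_j$, the theorem identifies each $\tau_j$, each $f_j$ up to an additive constant, and hence the graph. It also identifies the law of expression before selection, and the relative yield, under every dose vector. This includes knockdowns of any number of genes. The proof is in Section~\ref{sec:pf4}.

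\begin{rmk}[Unknown guide strengths]
The ratios $\lambda_k$ need not be known. Suppose that a condition outside $\T_1$ has dose $t$ in one model and $t'$ in the other. By \eqref{Lt} below, $t^\top HG-t'^\top H'G'$ is bounded. The conditions in $\T_1$ make $HG-H'G'$ bounded, so $t=t'$.
\end{rmk}

\section{Discussion}

Expression-dependent survival invalidates guides as instruments, but it leaves the likelihood ratios between conditions intact. In a single-guide screen these ratios determine a log-linear network up to the family in Theorem~\ref{thm:set}. Hidden cell states, usually treated as a nuisance, shrink that family. For new experiments, our results support using two guide strengths per gene, including pairs of genes, and recording the initial abundance of each condition. The pairwise design has order $p^2$ conditions, so it suits focused panels.

The results concern population distributions, and we give no estimator or rate. The proofs under Assumption~\ref{a2} use its Gaussian tails and analyticity, so they do not establish stability under departures from it. We also assume that guide effects are the same in every cell and additive across guides, that all modelled genes are targeted, and that selection acts through their true expression. Variable guide efficiency, selection through unmodelled genes, and filters applied to the observed counts are not covered.

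\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary material: proofs}

We use four standard facts.
\begin{itemize}
\item[(F1)] The zero set of a nonzero entire function on $\C^p$ is a locally finite, hence countable, union of irreducible hypersurfaces, called its components. Every irreducible hypersurface contained in the zero set is a component. Orders of vanishing along an irreducible hypersurface add under multiplication (Chirka, 1989).
\item[(F2)] An entire function of exponential type on $\C$ without zeros has the form $e^{\alpha+\beta\lambda}$ (Hadamard's factorization theorem).
\item[(F3)] If $L:\R^p\to\R^p$ is real analytic and $Q$ is a compact cube, the number of connected components of $Q\cap L^{-1}(y)$ is bounded uniformly in $y$ (van den Dries and Miller, 1996).
\item[(F4)] A homeomorphism of finite order of a connected manifold that fixes a nonempty open set pointwise is the identity (Newman, 1931; Dress, 1969).
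\end{itemize}

\section{Likelihood ratios}

Put $L_t(x)=\log q(x-t)-\log q(x)$. For two models, put $\Phi=G'\circ G^{-1}$.

\begin{lem}\label{lem:lr}
If two models are equivalent on $\T$, then $L_t-L'_t\circ\Phi$ is constant for each $t\in\T$. The constants are zero if the models are strongly equivalent.

Conversely, take a log-linear model, a matrix $A'$ and a positive continuous density $q'$ for which these differences are constant (respectively, zero). Then $s'(z)=s(z)q(Az)/q'(A'z)$ gives an equivalent (respectively, strongly equivalent) model.
\end{lem}

\begin{proof}
We have $d\nu_t/d\nu_0=\exp(L_t\circ G)$. This function is continuous, and $\nu_0$ charges every nonempty open set, which gives the first claim. For the converse, the density of $\nu'_t$ is
\[
|\det A'|\,s'(z)q'(A'z-t)=|\det A'|\,s(z)q(Az)\exp L'_t(A'z),
\]
while that of $\nu_t$ is $|\det A|\,s(z)q(Az)\exp L_t(Az)$.
\end{proof}

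Completing the square shows that Assumption~\ref{a2} holds if and only if
\begin{equation}\label{q}
q(x)=e^{-x^\top Hx/2}\varphi(x),\qquad \varphi(x)=\int e^{x\cdot y}\,\pi(dy),
\end{equation}
for a finite positive measure $\pi$ with compact support. The support is $K=H\supp V$, so $\Y=\operatorname{span}(K-K)$. With $\Lambda=\log\varphi$,
\begin{equation}\label{Lt}
L_t(x)=t^\top Hx-\tfrac12t^\top Ht+\Lambda(x-t)-\Lambda(x).
\end{equation}
Let $\pi_x$ be the probability measure proportional to $e^{x\cdot y}\pi(dy)$. Its mean is $\nabla\Lambda(x)$ and its covariance is $\nabla^2\Lambda(x)$. In particular $\nabla\Lambda$ is bounded, so $L_t(x)=t^\top Hx+O(1)$.

The support function of $K$ is convex, hence differentiable almost everywhere. For almost every $d\in\R^p$, the function $y\mapsto d\cdot y$ therefore has a unique maximizer $y_*$ on $K$. We then say that $d$ \emph{exposes} $y_*$. The measures $\pi_{nd+w}$ concentrate at $y_*$ as the real number $n$ tends to infinity, so
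\begin{equation}\label{conc}
\nabla\Lambda(nd+w)\to y_*\quad\text{uniformly for $w$ in bounded sets.}
\end{equation}

\begin{lem}\label{lem:tail}
Let two models satisfy Assumption~\ref{a2}. If they are equivalent on a design that spans $\R^p$, then $H'\Phi(x)-Hx$ is bounded. If they are strongly equivalent on a design that lies on no quadric, then $H'=H$ and $\Phi(x)-x$ is bounded.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:lr} and \eqref{Lt}, $t^\top\{H'\Phi(x)-Hx\}$ is bounded for each $t\in\T$. This proves the first claim.

A design that lies on no quadric spans $\R^p$, so $\Phi(nd)=n\Sigma'Hd+O(1)$. Choose $d$ so that $d$ exposes some $y_*\in K$ and $\Sigma'Hd$ exposes some $y'_*\in K'$. Evaluating $L_t=L'_t\circ\Phi$ at $nd$ and using \eqref{conc} gives
\[
\tfrac12t^\top(H-H')t=t\cdot\{nHd-H'\Phi(nd)-y_*+y'_*\}+o(1),\qquad t\in\T.
\]
The restrictions of linear functions form a closed subspace of $\R^{\T}$. Hence $t^\top(H-H')t$ agrees on $\T$ with a linear function. Since $\T$ lies on no quadric, $H=H'$.
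\end{proof}

\section{Real translates of the complex zeros}\label{sec:zeros}

\begin{lem}\label{lem:zeros}
Let $\varphi$ be as in \eqref{q}, and let $\Cc$ be a component of its zero set in $\C^p$. Define
\begin{align*}
W&=\{w\in\R^p:\Cc+\lambda w=\Cc\text{ for all }\lambda\in\R\},\\
\Gamma&=\{v\in\R^p:\varphi\text{ vanishes on }\Cc+v\}.
\end{align*}
Then $W$ is a proper subspace of $\R^p$, and $\Gamma$ is a finite union of cosets of $W$.
\end{lem}

\begin{proof}
Clearly $W$ is a subspace and $\Gamma+W=\Gamma$. If $W=\R^p$, then $\varphi$ would vanish on a translate of $\R^p$, and hence identically. It remains to show that $\Gamma\cap W^\perp$ is finite.

\emph{Step 1: zeros force variance.} Let $\mathcal P$ be the set of probability measures $\rho$ on $K$ whose transform $\varphi_\rho(\zeta)=\int e^{\zeta\cdot y}\rho(dy)$ vanishes on $\Cc$. This set is weakly compact. It contains $\pi_v$ for every $v\in\Gamma$, because the transform of $\pi_v$ is $\varphi(\zeta+v)/\varphi(v)$.

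Suppose that $\rho\in\mathcal P$ and $\Var_\rho(w\cdot y)=0$. Then $\varphi_\rho(\zeta+\lambda w)=e^{\beta\lambda}\varphi_\rho(\zeta)$ for some $\beta$. Each $\Cc+\lambda w$ is therefore a component of the zero set of $\varphi_\rho$. By (F1), the closed subgroup $\{\lambda\in\R:\Cc+\lambda w=\Cc\}$ has countable index in $\R$, so it equals $\R$. Thus $w\in W$. By compactness, there is $c>0$ such that
\[
\Var_\rho(w\cdot y)\ge c|w|^2\qquad(\rho\in\mathcal P,\ w\in W^\perp).
\]

\emph{Step 2: $\Gamma\cap W^\perp$ is bounded.} Let $M=\max_K|y|$, and let $\Lambda_0$ be the restriction of $\Lambda$ to $W^\perp$. Since $d\pi_x/d\pi_v\ge e^{-2M|x-v|}$, Step 1 gives
\begin{equation}\label{hess}
\nabla^2\Lambda_0(x)\succeq c\,e^{-2M|x-v|}I\qquad(x\in W^\perp,\ v\in\Gamma).
\end{equation}
Taking $v=0$ shows that $\Lambda_0$ is strictly convex. Its gradient is thus injective, and it has bounded image. By change of variables,
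\[
\int_{W^\perp}\det\nabla^2\Lambda_0(x)\,dx<\infty .
\]
By \eqref{hess}, each unit ball centred in $\Gamma\cap W^\perp$ contributes at least a fixed positive amount to this integral. An unbounded set would supply infinitely many disjoint balls, so $\Gamma\cap W^\perp$ is bounded.

\emph{Step 3: it is finite.} The group $\{v\in W^\perp:\Cc+v=\Cc\}$ lies in this bounded set, so it is trivial. Distinct points $v\in\Gamma\cap W^\perp$ thus give distinct components $\Cc+v$. All of them meet one compact set, so by (F1) there are finitely many.
\end{proof}

\section{Proof of Theorem~\ref{thm:set}}\label{sec:pf1}

Put $R=AA'^{-1}$, so that $\Phi(x)=R^{-1}x$. Clearly (ii) implies (i).

\paragraph{(i) implies (iii).} Steps 1--3 use only Assumption~\ref{a1} for the second model.

\emph{Step 1: eliminating $q'$.} Write $a_k=e_k$, $b_k=Re_k$, $\tilde q(x)=q'(R^{-1}x)$ and $\Delta_vh(x)=h(x-v)-h(x)$. Lemma~\ref{lem:lr} says that $\Delta_{a_k}\log q-\Delta_{b_k}\log\tilde q$ is constant. Difference operators commute, so
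\[
\Delta_{b_l}\Delta_{a_k}\log q=\Delta_{b_k}\Delta_{a_l}\log q\qquad(k,l\in[p]).
\]
Equivalently,
\begin{equation}\label{six}
q(x-a_k-b_l)\,q(x-a_l)\,q(x-b_k)=q(x-a_l-b_k)\,q(x-a_k)\,q(x-b_l).
\end{equation}
Both sides are entire, so \eqref{six} holds on $\C^p$.

\emph{Step 2: comparing zeros.} Fix a component $\Cc$ of the zero set of $q$, with $W$ as in Lemma~\ref{lem:zeros}. In this step vectors are taken modulo $W$. Let $o(v)$ be the order of vanishing of $q$ along $\Cc+v$. By the lemma, $\sum_vo(v)[v]$ is a finite sum, and so a nonzero element of the group ring $\mathbb Z[\R^p/W]$. The order of $q(\cdot-a)$ along $\Cc+v$ is $o(v-a)$. Comparing orders in \eqref{six} gives
\[
\Big(\sum_vo(v)[v]\Big)\Big([a_k+b_l]+[a_l]+[b_k]-[a_l+b_k]-[a_k]-[b_l]\Big)=0 .
\]
This ring has no zero divisors: order $\R^p/W$ lexicographically and compare leading terms. Hence
\begin{equation}\label{ring}
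[a_k+b_l]+[a_l]+[b_k]=[a_l+b_k]+[a_k]+[b_l],
\end{equation}
which can also be written $([a_k]-1)([b_l]-1)=([a_l]-1)([b_k]-1)$.

Both the $a_k$ and the $b_k$ span the nonzero space $\R^p/W$. The product form therefore shows that $a_k=0$ if and only if $b_k=0$. Let $S$ be the set of indices where they are nonzero. For $k,l\in S$, the element $a_l+b_k$ differs from both $a_l$ and $b_k$. By \eqref{ring} it equals $a_k+b_l$, and so
\[
[a_l]+[b_k]=[a_k]+[b_l].
\]
Suppose that $a_k\ne b_k$ for some $k$, necessarily in $S$. The last display then forces $a_l=a_k$ for all $l\in S$. So $W$ contains $e_l-e_k$ for $l\in S$, and it contains $e_l$ for $l\notin S$. These vectors span $\{w:\sum_{l\in S}w_l=0\}$. For $\zeta_0\in\Cc$, the function $q$ vanishes on $\zeta_0+W$, and hence on $\zeta_0+W+iW$. This contradicts Assumption~\ref{a3}. We conclude that $(R-I)e_k\in W$ for every $k$.

\emph{Step 3: returning to the confounder.} Let $w$ be in the range of $R-I$. By Step 2, the zero set of $\varphi$, which may be empty, is invariant under translation by real multiples of $w$. If $\lambda\mapsto\varphi(\lambda w)$ had a complex zero, it would vanish on a horizontal line, and hence identically. This is impossible because $\varphi(0)>0$. By (F2), $\Lambda(\lambda w)$ is affine in $\lambda$. Thus $\Var_{\pi_0}(w\cdot y)=0$, that is, $w\perp\Y$. Therefore
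\begin{equation}\label{Ry}
R^\top y=y\qquad(y\in\Y).
\end{equation}
If $\Y=\R^p$, then $R=I$, which proves the last sentence of the theorem.

\emph{Step 4: the Gaussian part.} Lemma~\ref{lem:tail} gives $H'R^{-1}=H$. Hence $A'=R^{-1}A=\Sigma'\Sigma^{-1}A$ and $R^\top=H'\Sigma$. Now \eqref{Ry} becomes $\Sigma y=\Sigma'y$.

\paragraph{(iii) implies (ii).} This direction does not use Assumption~\ref{a3}. Here $R=\Sigma H'$, and \eqref{Ry} holds. For $b\in\R^p$, define a density by
\[
q'(x')\propto\exp\left(-\tfrac12x'^\top H'x'+b\cdot x'\right)\varphi(Rx').
\]
It has the form \eqref{q}, so it satisfies Assumption~\ref{a2}. Fix $y_0\in K$. Since $(R-I)t\perp\Y$,
\[
\Lambda(x-Rt)=\Lambda(x-t)-y_0^\top(R-I)t.
\]
Together with $H'R^{-1}=H$, this gives, for all $t$ and $x$,
\begin{equation}\label{diff}
L'_t(R^{-1}x)-L_t(x)=\tfrac12t^\top(H-H')t-b\cdot t-y_0^\top(R-I)t .
\end{equation}
Choose $b$ so that the right side vanishes at $e_1,\dots,e_p$, and apply Lemma~\ref{lem:lr}. \qed

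\medskip
In this construction $s'/s$ is proportional to $\exp\{\tfrac12x^\top H(\Sigma'-\Sigma)Hx-b\cdot R^{-1}x\}$, where $x=Az$. So $s'$ is bounded whenever $s$ has Gaussian tails and $\Sigma'$ is close to $\Sigma$. The ambiguity therefore also arises when weights must be probabilities.

\section{Proof of Theorem~\ref{thm:states}}\label{sec:pf2}

Here $\varphi(\zeta)=\sum_a\pi_ae^{\zeta\cdot Hv_a}$ with $\pi_a>0$. Suppose that it vanishes on a hyperplane whose normal is the indicator vector $1_S$. Distinct exponentials on $1_S^\perp$ are linearly independent, so some $H(v_a-v_b)$ with $a\ne b$ is a multiple of $1_S$. As $p\ge2$, this occurs only on a null set. Thus Theorem~\ref{thm:set} applies almost everywhere. Also $\dim\Y=\min(m-1,p)$ almost everywhere.

\paragraph{The acyclic members of the identified set.} Fix an ordering, and relabel the genes so that it is $1,\dots,p$. It is a causal order for $A'$ exactly when $A'$ is lower triangular. Put $J=A^{-1}\Sigma$, so that the first equation in Theorem~\ref{thm:set}(iii) reads $\Sigma'=A'J$.

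If $A'$ is lower triangular, each leading principal minor of $\Sigma'$ is the product of those of $A'$ and $J$. There is therefore no solution unless the leading principal minors of $J$ are nonzero. In that case write $J=PQ$, with $P$ lower triangular and $Q$ unit upper triangular. Then
\[
Q^{-\top}\Sigma'Q^{-1}=Q^{-\top}A'P
\]
is both symmetric and lower triangular, so it is a positive diagonal matrix $C$. Conversely, each positive diagonal $C$ gives a positive definite $\Sigma'=Q^\top CQ$ and an invertible lower triangular $A'=Q^\top CP^{-1}$. With $\Omega=Q^{-\top}\Sigma Q^{-1}$, the remaining condition in (iii) is
\begin{equation}\label{CO}
Ch=\Omega h\qquad\text{for all }h\in Q\Y .
\end{equation}
The matrices $Q$ and $\Omega$ do not depend on the $v_a$.

\paragraph{Part (a).} Put $h=QH(v_2-v_1)$ and $\tilde h=QH(v_3-v_1)$. Condition \eqref{CO} implies
\[
\tilde h_j(\Omega h)_j-h_j(\Omega\tilde h)_j=0\qquad(j\in[p]).
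\]
If $\Omega_{ji}\ne0$ for some $i\ne j$, the left side is a nonzero polynomial in $(h,\tilde h)$. Outside a null set the ordering then admits no solution. If $\Omega$ is diagonal, use the fact that almost everywhere $h$ has no zero coordinate. Then \eqref{CO} gives $C=\Omega$, so $\Sigma'=\Sigma$ and $A'=A$. Take the union of the null sets over the $p!$ orderings.

\paragraph{Part (b).} If $m\ge p+1$, then $\Y=\R^p$ and $A'=A$. Let $m\le p$. Then $\Y^\perp$ contains a vector $w$ with at least two nonzero coordinates. This is clear for $m=1$. For $m\ge2$, every nonzero $w\in\Y^\perp$ has this property, because almost everywhere $H(v_2-v_1)$ has no zero coordinate. For small $\varepsilon>0$, the choice $\Sigma'=\Sigma+\varepsilon ww^\top$ is admissible and gives $A'=(I+\varepsilon ww^\top H)A$. The left factor is not diagonal, so $\Theta'\ne\Theta$.

\paragraph{Part (c).} For $m=1$, condition \eqref{CO} is vacuous, which proves the last claim. At $\Theta=0$ we have $J=\diag(\tau)\Sigma$. Its principal minors are nonzero, and they stay nonzero for small $\Theta$. This settles $m=1$.

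Let $m=2$ and fix an ordering. At $\Theta=0$, the matrix $Q$ is the unit triangular factor in the Cholesky decomposition of $\Sigma$, so $\Omega$ is positive diagonal. For almost every $(v_1,v_2)$, the vector $h=QH(v_2-v_1)$ has no zero coordinate at $\Theta=0$. By continuity, $C_{jj}=(\Omega h)_j/h_j$ is defined and positive for all small $\Theta$, and it solves \eqref{CO}. Take the smallest of the resulting radii over all orderings. \qed

\section{Proof of Theorem~\ref{thm:design}}

\paragraph{Part (a).} By Lemma~\ref{lem:tail}, the linear map $A'A^{-1}-I$ is bounded on $\R^p$, so it is zero.

\paragraph{Part (b).} Let the nonzero polynomial $t^\top Bt+\beta\cdot t$ vanish on $\T$, with $B$ symmetric. There is no constant term because $0\in\T$. Squaring the polynomial if it is linear, we may assume $B\ne0$. Choose $\Sigma$ so that $\Sigma B$ is not diagonal: take $\Sigma=I$ if $B$ is not diagonal, and otherwise take $\Sigma$ with no zero entry.

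Let $A=-I$, $V=0$ and $s(z)=e^{-|z|^2}$. This model has no edges, and $\Y=\{0\}$. Apply the construction of Section~\ref{sec:pf1} with $H'=H+\varepsilon B$ and $b=\varepsilon\beta/2$, for small $\varepsilon>0$. The right side of \eqref{diff} is $-\tfrac\varepsilon2(t^\top Bt+\beta\cdot t)$, which vanishes on $\T$. The two models are therefore strongly equivalent, and $A'=-(I+\varepsilon\Sigma B)^{-1}$ is not diagonal.

The right side of \eqref{diff} never depends on $x$. So any pair constructed in this way is equivalent on every design.

\paragraph{Part (c).} Put $g(z)=\log q(Az)$, $u_k=A^{-1}e_k$ and $u'_k=A'^{-1}e_k$. By Lemma~\ref{lem:lr}, the functions $F_t(z)=L_t(Az)$, $t\in\T_2$, are common to both models. Computing in each model gives
\[
F_{e_l}(z-u_k)=F_{e_k+e_l}(z)-F_{e_k}(z)=F_{e_l}(z-u'_k)\qquad(k,l\in[p]).
\]
Fix $k$, and put $v=u_k-u'_k$. Then $v$ is a period of $g(z-u_l)-g(z)$ for every $l$. Equivalently, $g(z+v)-g(z)$ is periodic with respect to the lattice $A^{-1}\mathbb Z^p$. It therefore has the same average $\beta$ over every translate of the cell $\mathcal B=A^{-1}[0,1]^p$.

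It follows that the average of $g$ over $\mathcal B+nv$ is $\alpha+n\beta$ for $n\in\mathbb Z$. By Jensen's inequality,
\[
\int_{\mathcal B+nv}e^{g(z)}\,dz\ge\operatorname{vol}(\mathcal B)\,e^{\alpha+n\beta}.
\]
If $v\ne0$, the left side tends to zero as $n\to\pm\infty$, because $e^g$ is integrable. The right side cannot do so in both directions. Hence $u_k=u'_k$ for all $k$. \qed

\section{Proof of Theorem~\ref{thm:nonlinear}}\label{sec:pf4}

Neither design lies on a quadric. Indeed, a quadratic that vanishes at three points of each axis has only cross terms, and the points $e_k+e_l$ eliminate these. By Lemmas~\ref{lem:lr} and~\ref{lem:tail}, $L_t=L'_t\circ\Phi$ for every $t$ in the design, $H'=H$, and $\psi(x)=\Phi(x)-x$ is bounded. Write $L=(L_{e_1},\dots,L_{e_p})$, and define $L'$ likewise.

\paragraph{Step 1: normalization along a ray.} Choose $d\ne0$ that exposes points $y_*\in K$ and $y'_*\in K'$. In case (b), require also that $y\mapsto d\cdot y$ is injective on the finite set $(K-K)\cup(K'-K')$. From $L=L'\circ\Phi$, \eqref{Lt} and \eqref{conc},
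\[
\psi(nd+w)\to c:=\Sigma(y'_*-y_*),
\]
uniformly for bounded $w$. Replace $(G',\xi')$ by $(G'-c,\xi'-c)$. This leaves each $\nu'_t$ unchanged and translates $K'$ by $-Hc$. We may therefore assume that
\begin{equation}\label{psi}
y'_*=y_*\quad\text{and}\quad\psi(nd+w)\to0\ \text{ uniformly for bounded }w.
\end{equation}
We must show that $q'=q$ and that $\Phi$ is the identity.

By \eqref{Lt} and \eqref{conc}, $\nabla L'_t(nd+w)\to Ht$ uniformly for bounded $w$. The Jacobian of $L'$ thus tends to the invertible matrix $H$. Consequently,
\begin{equation}\label{inj}
\text{for each $\varrho$ and all large $n$, $L'$ is injective on the ball of radius $\varrho$ about $nd$.}
\end{equation}
Step 2 shows, in each case, that $q'=q$ and that $\Phi$ fixes a nonempty open set.

\paragraph{Step 2, case (a).} Both models satisfy $L_{e_k+e_l}(x)-L_{e_k}(x)=L_{e_l}(x-e_k)$ for all $k,l$. Therefore
\[
L'(\Phi(x)-e_k)=L(x-e_k)=L'(\Phi(x-e_k)).
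\]
The two arguments of $L'$ lie within a bounded distance of $x$. By \eqref{inj}, there is $n_0$ such that $\psi(x-e_k)=\psi(x)$ for all $k$ and all $x$ in the tube
\[
\mathcal U=\{nd+w:n\ge n_0,\ |w|_\infty<3\}.
\]
Let $|x-n_0d|_\infty<1$. Follow the points $x+\lfloor ud\rfloor$ for $u\ge0$, with the floor taken coordinatewise, changing one coordinate at a time. This gives a path with steps $\pm e_k$ that stays in $\mathcal U$ and tends to infinity. Along the path $\psi$ is constant, and it tends to zero by \eqref{psi}. Hence $\psi(x)=0$, so $\Phi$ fixes an open cube.

On that cube $L=L'$, and by analyticity $L=L'$ everywhere. So $\log q-\log q'=\Lambda-\Lambda'$ is $\mathbb Z^p$-periodic. Its gradient is periodic too, and it tends to $y_*-y'_*=0$ uniformly on the cubes $nd+[0,1]^p$. The gradient is therefore zero. Both densities integrate to one, so $q=q'$.

\paragraph{Step 2, case (b).} By the choice of $d$ and \eqref{psi}, $y\mapsto d\cdot y$ is injective on $K\cup K'$. Put $\alpha=\pi(\{y_*\})/\pi'(\{y_*\})$, and suppose that $\pi\ne\alpha\pi'$. Among the atoms where these measures differ, let $y_1$ maximize $d\cdot y$. Put $\kappa=y_1-y_*$, so that $\kappa\cdot d<0$. The function $\eta=\Lambda-\Lambda'-\log\alpha$ then satisfies
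\[
\eta(nd+w)=\beta e^{\kappa\cdot(nd+w)}\{1+o(1)\}
\]
for some $\beta\ne0$ and each fixed $w$. At $x=nd$, for $t\in\T_\lambda$,
\[
\eta(x-t)-\eta(x)=L_t(x)-L'_t(x)=L'_t(x+\psi(x))-L'_t(x)=\{Ht+o(1)\}\cdot\psi(x).
\]
Divide by $\beta e^{n\kappa\cdot d}$. The left side tends to $e^{-\kappa\cdot t}-1$. The equations for $t=e_1,\dots,e_p$ show that $\psi(nd)/(\beta e^{n\kappa\cdot d})$ converges. Hence $e^{-\kappa\cdot t}-1$ agrees on $\T_\lambda$ with a linear function of $t$.

A strictly convex function cannot agree with a linear one at three collinear points. Applying this to $0$, $e_k$ and $\lambda_ke_k$ gives $\kappa_k=0$ for every $k$, a contradiction. So $\pi=\alpha\pi'$, and $q=q'$. Now $L'\circ\Phi=L'$, and \eqref{inj} shows that $\Phi$ fixes the unit ball about $nd$ for large $n$.

\paragraph{Step 3: from an open set to the whole space.} We have $L\circ\Phi=L$, and $\Phi$ fixes a nonempty open set $O$. The map $L$ is analytic, and it is proper because $L(x)=Hx+O(1)$. Its Jacobian determinant is not identically zero, so $L$ is a local diffeomorphism on a dense open set. By Sard's theorem, the points that $L$ maps to regular values are dense.

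Let $B$ be any open ball that meets $O$, and let $B_1$ be an open ball containing $L(B)$. The set $E=L^{-1}(B_1)$ is bounded and open, and $\Phi(E)=E$. Fibres over regular values are discrete. By (F3), those in $E$ have at most $n_1$ points, for some $n_1$. Since $\Phi$ permutes each fibre, its iterate of order $n_1!$ is the identity on a dense subset of $E$, and hence on $E$.

The connected component of $E$ that contains $B$ also contains the fixed open set $B\cap O$. So $\Phi$ maps this component onto itself, and by (F4) it is the identity there. As $B$ can be taken arbitrarily large, $\Phi$ is the identity on $\R^p$.

After the normalization of Step 1, we thus have $G'=G$ and $q'=q$. The two models have the same law of $Z$ before selection. Since $\nu'_0$ is a constant multiple of $\nu_0$, $s'$ is the same multiple of $s$ almost everywhere. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

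Bareinboim, E. and Pearl, J. (2012). Controlling selection bias in causal inference. \emph{AISTATS}.

Buchholz, S., Rajendran, G., Rosenfeld, E., Aragam, B., Sch\"olkopf, B. and Ravikumar, P. (2023). Learning linear causal representations from interventions under general nonlinear mixing. \emph{NeurIPS}.

Chen, L., Pan, W. and Shen, X. (2026). Proxy-adjusted causal discovery from targeted interventions. arXiv:2609.23897.

Chirka, E. M. (1989). \emph{Complex Analytic Sets}. Kluwer.

Dai, H. et al. (2025). When selection meets intervention: additional complexities in causal discovery. \emph{ICLR}.

Dixit, A. et al. (2016). Perturb-Seq: dissecting molecular circuits with scalable single-cell RNA profiling of pooled genetic screens. \emph{Cell} 167, 1853--1866.

Dress, A. (1969). Newman's theorems on transformation groups. \emph{Topology} 8, 203--207.

Heckman, J. J. (1979). Sample selection bias as a specification error. \emph{Econometrica} 47, 153--161.

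Hou, X., Park, K. and Li, H. (2026). Statistical inference for causal discovery under selection and latent variables via single-target interventions. arXiv:2609.28856.

Hughes, R. A., Davies, N. M., Davey Smith, G. and Tilling, K. (2019). Selection bias when estimating average treatment effects using one-sample instrumental variable analysis. \emph{Epidemiology} 30, 350--357.

Hyv\"arinen, A., Sasaki, H. and Turner, R. E. (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. \emph{AISTATS}.

Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.

Luo, G. et al. (2025). Gene regulatory network inference in the presence of selection bias and latent confounders. arXiv:2501.10124.

Newman, M. H. A. (1931). A theorem on periodic transformations of spaces. \emph{Quarterly Journal of Mathematics} 2, 1--8.

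Park, K. and Li, H. (2026). Confounder-robust causal discovery and inference in Perturb-seq using proxy and instrumental variables. arXiv:2601.01830.

Prentice, R. L. and Pyke, R. (1979). Logistic disease incidence models and case-control studies. \emph{Biometrika} 66, 403--411.

Replogle, J. M. et al. (2022). Mapping information-rich genotype-phenotype landscapes with genome-scale Perturb-seq. \emph{Cell} 185, 2559--2575.

Shimizu, S., Hoyer, P. O., Hyv\"arinen, A. and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. \emph{Journal of Machine Learning Research} 7, 2003--2030.

van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. \emph{Duke Mathematical Journal} 84, 497--540.

Zhang, K., Zhang, J., Huang, B., Sch\"olkopf, B. and Glymour, C. (2016). On the identifiability and estimation of functional causal models in the presence of outcome-dependent selection. \emph{UAI}.

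Zhang, Y. and Li, H. (2026). Causal network discovery from interventional count data with latent linear DAGs. arXiv:2603.25838.

\endgroup
\end{document}
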